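# Robust insurance design with general distortion risk measures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Risk management; Optimal insurance; Non-concave distortion; Distributional uncertainty; Minimax equality

**Abstract.** A policyholder pays an expected-value premium and minimizes her worst-case distortion risk measure over a ball of loss distributions. We allow any right-continuous distortion function and a class of balls that includes the $L^p$, Wasserstein and Bregman–Wasserstein balls. We solve the associated max–min problem for every such distortion. We then construct an explicit contract, which is optimal whenever the distortion is concave relative to the ball, a weaker requirement than concavity. This condition is sharp: for a benchmark with no atom at the largest loss, the min–max and max–min values agree for all radii and pricing distributions if and only if it holds or the risk measure is a Value-at-Risk. Under this condition, smoothness, full support and a binding constraint, the optimal contract is unique. An example shows that stop-loss contracts previously reported as optimal are not. For bounded losses and any right-continuous distortion, a linear program of polynomial size gives a contract of any prescribed accuracy.

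## 1. Introduction

A buyer of insurance decides which part of her loss to transfer and which part to keep. If the loss distribution is known and risk is evaluated by a distortion risk measure, this decision can be made one unit of loss at a time: a unit is insured when its price is below its distorted probability. The resulting contracts consist of layers (Assa, 2015).

The loss distribution is rarely known, and a growing literature lets the decision maker (DM) guard against a set of distributions. Birghila and Pflug (2019) treat a Wasserstein ball numerically, and Liu and Mao (2022) optimize stop-loss contracts under moment information. Boonen and Jiang (2024) impose no parametric form on the contract. Their main result, Theorem 3.3, gives the worst-case distribution in an $L^2$ ball for a concave distortion and a bounded loss. They also treat the $L^1$ ball. Boonen and Jiang (2025) extend the analysis to Wasserstein balls. Jiang et al. (2026) extend it to Bregman–Wasserstein balls, and also use Value-at-Risk (VaR) as an objective and in a side constraint.

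These three papers are the closest to ours. Apart from VaR, they need a concave distortion, which allows the infimum over contracts and the supremum over distributions to be exchanged. For non-concave distortions, Liu, Wang and Wang (2026) and Liu, Vanduffel and Bernard (2026) compute the worst-case risk of a loss, but they do not design an indemnity function.

The exchange also leaves a question about the contract. A best reply to the worst-case distribution has an arbitrary slope wherever price and distorted probability coincide; see Theorem 4.1 of Boonen and Jiang (2024) and Proposition 4.1 of Jiang et al. (2026). A best reply need not solve the original problem, so this slope has to be determined.

We make four contributions.

1. We solve the max–min problem for every right-continuous distortion, all the balls above and possibly unbounded losses (Theorem 3.1).
2. We give an explicit contract with an error bound. The bound is zero under a relative concavity condition (Theorem 3.2). It is also zero for smooth inverse-S-shaped distortions on small $L^2$ balls around the pricing distribution, if the loading is positive (Proposition 4.1). Under relative concavity, a binding constraint and a pricing distribution with full support, we find all optimal contracts (Theorem 3.3). This corrects the stop-loss conclusion of Boonen and Jiang (2024).
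3. We characterize the distortions for which the exchange is always valid (Theorem 3.4). In the $L^2$ model of Boonen and Jiang, they are VaR and those $g$ for which $g(\sqrt z)$ is concave in $z$. For Wasserstein and Bregman–Wasserstein balls, they are VaR and the concave distortions.
4. For bounded losses, we solve the original problem to any prescribed accuracy, even when the exchange fails (Theorem 5.1).

We borrow several ideas. The pointwise Lagrangian treatment of the max–min problem is that of Boonen and Jiang (2024). Boonen and Jiang (2025) and Jiang et al. (2026) write transport divergences in terms of survival functions. Our monotonicity argument follows Topkis (1978). Lemma A.1 is an analogue, for ordered variables, of results of Debreu and Koopmans (1982) on quasiconvex sums. Behnezhad et al. (2017) encode best replies as longest paths inside a linear program, as we do in Section 5.

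Section 2 sets up the problem, and Section 3 contains the main results. Section 4 gives examples, Section 5 gives the linear program, and Section 6 concludes. The proofs are in the appendix.

## 2. Preliminaries and problem formulation

### 2.1. Distortion risk measures and contracts

We write $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$. "Increasing" and "decreasing" are meant weakly. The loss $X$ is finite and takes values in $[0,M]$, where $0<M\le\infty$. Let $\mathcal S$ be the set of its possible survival functions, viewed on $[0,M)$. Integrals without limits are taken in $x$ over $[0,M)$.

A *distortion function* is an increasing, right-continuous $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For concave $g$, right-continuity only excludes a jump at zero. The risk of $Z\ge0$ under $P$ is
$$\rho_g^P(Z)=\int_0^\infty g(P(Z>z))\,dz.$$
We call $g$ a *VaR distortion* if $g=\mathbb 1_{[a,1]}$ for some $a\in(0,1]$. Then $\rho_g$ is the upper $(1-a)$-quantile.

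The inverse $g^{-1}(y)=\min\{s:g(s)\ge y\}$ is increasing and left-continuous, and $g^{-1}(y)\le s$ if and only if $y\le g(s)$. In particular, $g^{-1}$ is convex if and only if $g$ is concave.

We use the usual incentive-compatible indemnities
$$I(x)=\int_0^x(1-r(t))\,dt,$$
where the *marginal retention* $r:[0,M)\to[0,1]$ is measurable. The premium is $\pi(I)=(1+\theta)\mathbb E^{\mathbb Q}[I(X)]$, where $\theta\ge0$ and $\mathbb E^{\mathbb Q}[X]<\infty$. Put
$$c=(1+\theta)S^{\mathbb Q},\qquad \bar c=c\wedge1.$$
If $X$ has survival function $S$ under $P$, the substitution $z=x-I(x)$ gives
$$\rho_g^P(X-I(X)+\pi(I))=J(r,g(S)),\qquad J(r,h):=\int\big(rh+(1-r)c\big)\,dx. \tag{2.1}$$

### 2.2. The uncertainty set

The DM has a benchmark distribution $\mathbb B$ with survival function $q\in\mathcal S$. It may differ from $\mathbb Q$. She considers the ball $\mathcal S_\epsilon=\{S\in\mathcal S:D(S)\le\epsilon\}$, where
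$$D(S)=\int_0^M\int_{q(x)}^{S(x)}k(x,u)\,du\,dx.$$
Throughout, the Borel function $k:[0,M)\times(0,1)\to\mathbb R$ has the following properties.

- It is increasing in each argument and bounded above on bounded sets.
- It satisfies $k(x,u)\le0$ for $u<q(x)$ and $k(x,u)\ge0$ for $u>q(x)$.
- For almost every $x$, it satisfies $k(x,u)>0$ for all $u>q(x)$.

Let $b(u)=\inf\{x:q(x)\le u\}\wedge M$, let $1\le p<\infty$, and let $\varphi\in C^1([0,\infty))$ be strictly convex. The three *standard balls* are given below. The last two rows follow by integrating in $x$ first.

| $k(x,u)$ | $D(S)$ |
|---|---|
| $p\lvert u-q(x)\rvert^{p-1}\operatorname{sgn}(u-q(x))$ | $p$th power of the $L^p$ distance between $S$ and $q$ |
| $p\lvert x-b(u)\rvert^{p-1}\operatorname{sgn}(x-b(u))$ | $p$th power of the $p$-Wasserstein distance |
| $\varphi'(x)-\varphi'(b(u))$ | Bregman–Wasserstein divergence with generator $\varphi$ |

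### 2.3. Problem formulation

**Problem 1.** For a given $\epsilon>0$, find a contract attaining
$$V=\inf_r W(r),\qquad W(r):=\sup_{S\in\mathcal S_\epsilon}J(r,g(S)).$$

The associated max–min problem is
$$v=\sup_{S\in\mathcal S_\epsilon}\inf_rJ(r,g(S))=\sup_{S\in\mathcal S_\epsilon}\int g(S)\wedge c\,dx. \tag{2.2}$$
We always have $v\le V$. Following Boonen and Jiang (2024), we call a solution of (2.2) a *worst-case distribution*.

We take the distorted probability as the variable. The cost of raising it to the level $y\in[0,1]$ at the loss $x$ is
$$f(x,y)=\int_0^{g^{-1}(y)}k_+(x,u)\,du.$$
For the $L^p$ ball, $f(x,y)=(g^{-1}(y)-q(x))_+^p$. In general, $f$ is bounded on bounded sets, and $f(x,\cdot)$ is increasing, left-continuous and zero on $[0,g(q(x))]$. Moreover,
$$x\mapsto f(x,y')-f(x,y)\quad\text{is increasing whenever } y\le y'. \tag{2.3}$$
Let $\mathcal H$ be the set of decreasing functions $h:[0,M)\to[0,1]$, and put
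$$\Phi(h)=\int f(x,h(x))\,dx,\qquad \mathcal H_\epsilon=\{h\in\mathcal H:\Phi(h)\le\epsilon\}.$$

**Lemma 2.1.** *If $S\in\mathcal S_\epsilon$, then $g(S)\in\mathcal H_\epsilon$. If $h\in\mathcal H_\epsilon$, then the right-continuous version $S_h$ of $q\vee g^{-1}(h)$ lies in $\mathcal S_\epsilon$, and $g(S_h)\ge h$ a.e. Consequently,*
$$W(r)=\sup_{h\in\mathcal H_\epsilon}J(r,h),\qquad v=\sup_{h\in\mathcal H_\epsilon}\int h\wedge c\,dx.$$

## 3. The worst-case distribution and the optimal indemnity function

### 3.1. The worst-case distribution

For $\lambda>0$, let
$$Y_\lambda(x)=\operatorname*{arg\,max}_{0\le y\le\bar c(x)}\{y-\lambda f(x,y)\}.$$
The objective is upper semicontinuous, so this set has a least element $h_\lambda^-(x)$ and a greatest element $h_\lambda^+(x)$. Put $\epsilon_0=\Phi(\bar c)\in[0,\infty]$.

**Theorem 3.1.** *Let $g$ be any distortion function.*

*(i) If $\epsilon\ge\epsilon_0$, set $\beta=0$ and $h^*=\bar c$.*

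*(ii) If $\epsilon<\epsilon_0$, set $\beta=\inf\{\lambda>0:\Phi(h_\lambda^-)\le\epsilon\}$. Then $0<\beta<\infty$, and there is $\tau\in[0,M]$ such that*
$$h^*=h_\beta^+\mathbb 1_{[0,\tau)}+h_\beta^-\mathbb 1_{[\tau,M)}\quad\text{satisfies}\quad\Phi(h^*)=\epsilon.$$

*In both cases $h^*\in\mathcal H_\epsilon$, the survival function $S^*=S_{h^*}$ solves (2.2), and $v=\int h^*dx$.*

Problem (2.2) is not convex in general, but it has no Lagrangian duality gap. For continuous concave $g$ and the $L^2$ ball, Theorem 3.1 recovers Theorems 3.2 and 3.3 of Boonen and Jiang (2024).

### 3.2. The optimal indemnity function

For $c(x)<1$, define
$$m(x)=\sup_{0\le y<c(x)}\frac{f(x,c(x))-f(x,y)}{c(x)-y},$$
with $m(x)=0$ if $c(x)=0$. With the convention $0\cdot\infty=0$, our contract is
$$r^*(x)=\begin{cases}1,&c(x)\ge1,\\ 1\wedge\beta m(x),&c(x)<1,\end{cases}
\qquad I^*(x)=\int_0^x(1-r^*(t))\,dt. \tag{3.1}$$
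To measure its error, put
$$L_x(y)=r^*(x)y-\beta f(x,y),\qquad
\Delta=\int\Big(\max_{0\le y\le1}L_x(y)-L_x(h^*(x))\Big)dx.$$

**Assumption 1 (relative concavity).** For almost every $x$, the function $f(x,\cdot)$ is convex.

This assumption involves only $g$ and $k$. It holds for every concave $g$, because $s\mapsto\int_0^sk_+(x,u)\,du$ is increasing and convex.

For the $L^p$ ball, it holds whenever $z\mapsto g(z^{1/p})$ is concave. Indeed, $(g^{-1})^p$ is then convex, and $z\mapsto(z^{1/p}-q(x))_+^p$ is increasing and convex. For $p=2$, this covers $g(s)=s^\gamma$ with $0<\gamma\le2$. It also covers the inverse-S-shaped functions $s+\gamma s(1-s)(1-2s)$ with $0<\gamma\le1/5$.

**Theorem 3.2.** *For every distortion function,*
$$v\le V\le W(r^*)\le v+\Delta.$$
*If Assumption 1 holds or $\epsilon\ge\epsilon_0$, then $\Delta=0$. Whenever $\Delta=0$, the contract $I^*$ solves Problem 1 and $(I^*,S^*)$ is a saddle point.*

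The contract follows the indifference principle of zero-sum games. Where the DM is indifferent under $S^*$, she retains just enough risk that moving the uncertainty budget elsewhere cannot hurt her. Since $m$ does not depend on $\epsilon$ and $\beta$ decreases in $\epsilon$, the marginal coverage of $I^*$ increases with the radius at every loss level.

We next describe all solutions. Write $f'_-$ and $f'_+$ for the one-sided derivatives in $y$, and set
$$T=\{x:h^*(x)=c(x)<1\},\qquad \Lambda=\{\lambda>0:h^*(x)\in Y_\lambda(x)\text{ a.e.}\}.$$

**Theorem 3.3.** *Let Assumption 1 hold, let $0<\epsilon<\epsilon_0$, and let $S^{\mathbb Q}$ be strictly decreasing on $[0,M)$. Then $r$ solves Problem 1 if and only if $r=1$ a.e. outside $T$ and, for some $\lambda\in\Lambda$,*
$$\lambda f'_-(x,c(x))\le r(x)\le\lambda f'_+(x,c(x))\quad\text{for a.e. }x\in T. \tag{3.2}$$
*If also $f(x,\cdot)$ is differentiable on $[0,1)$ with $f'_+(x,0)=0$ for a.e. $x$, then $I^*$ is the unique optimal indemnity.*

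### 3.3. When the minimax equality holds

Apart from VaR, Assumption 1 cannot be weakened.

**Theorem 3.4.** *(i) Fix $g$, $k$, $\theta$ and a benchmark with $q(M-)=0$. Then $V=v$ for all $\epsilon>0$ and all pricing distributions $\mathbb Q$ if and only if Assumption 1 holds or $g$ is a VaR distortion.*

*(ii) Fix $g$, $M$ and one type of standard ball, with its $p$ or $\varphi$, and let $\mathbb B=\mathbb Q$. Then $V=v$ for all $\mathbb Q$, $\theta\ge0$ and $\epsilon>0$ if and only if $g$ is a VaR distortion or*

- *$z\mapsto g(z^{1/p})$ is concave, for the $L^p$ ball;*
- *$g$ is concave, for the Wasserstein or Bregman–Wasserstein ball.*

For every other distortion, there are thus instances of Problem 1 without a saddle point. In them, (2.2) strictly understates the worst-case risk of every contract.

## 4. Some concrete examples

### 4.1. A smooth distortion function

**Corollary 4.1.** *Let $\mathbb B=\mathbb Q$, with $q$ strictly decreasing. Consider an $L^p$ or $p$-Wasserstein ball with $p>1$, or a Bregman–Wasserstein ball. Let $g$ be continuous on $[0,1]$, with a continuous positive derivative on $(0,1)$. If Assumption 1 holds and $0<\epsilon<\epsilon_0$, then the unique optimal indemnity satisfies, a.e.,*
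$$I^{*\prime}(x)=\begin{cases}0,&c(x)\ge1,\\[2pt] \Big(1-\beta\,\dfrac{k_+(x,t(x))}{g'(t(x))}\Big)_+,&c(x)<1,\end{cases}\qquad t(x)=g^{-1}(c(x)). \tag{4.1}$$
*Suppose also that $\mathbb Q$ has no atoms, $\theta>0$, and $g(u)>(1+\theta)u$ for some $u$. Then $0<I^{*\prime}<1$ on an interval. Hence no stop-loss contract, and no union of fully insured layers, is optimal.*

The last condition on $g$ says that the DM would gain from some insurance even without uncertainty.

**Example 4.1.** Take the $L^2$ ball around the uniform distribution $\mathbb B=\mathbb Q$ on $[0,1]$, with $g(s)=2s-s^2$ and $\theta=1/2$. For $x\ge1/3$, put $w(x)=\sqrt{(3x-1)/2}$, so that $t(x)=1-w(x)$. For $\beta=2$, Theorem 3.1 gives
$$S^*(x)=\begin{cases}1-2x/3,&0\le x<3/8,\\ 1-w(x),&3/8\le x<1/2,\\ 1-x,&1/2\le x<1.\end{cases}$$
This corresponds to $\epsilon=\frac1{512}+\frac{31}{69120}=\frac{83}{34560}$. By Corollary 4.1, the unique optimal contract has
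$$I^{*\prime}(x)=\Big(3-\frac{2x}{w(x)}\Big)\mathbb 1_{[3/8,1/2)}(x)+\mathbb 1_{[1/2,1)}(x).$$
Its marginal coverage rises continuously from $0$ to $1$.

This example satisfies the hypotheses of Theorem 4.1 of Boonen and Jiang (2024). That theorem leaves the slope on $[3/8,1/2)$ free, and the authors conclude that a stop-loss contract is optimal. All the contracts they list are best replies to $S^*$, but only $I^*$ solves Problem 1. Their worst-case distribution is unaffected.

### 4.2. Inverse-S-shaped distortion functions

The contract (3.1) can be exactly optimal even when Assumption 1 fails.

**Proposition 4.1.** *Consider the $L^2$ ball with $\mathbb B=\mathbb Q$ and $\theta>0$. Suppose that $g(s)-\kappa s^2$ is concave on $[0,u_0]$, where $\kappa\ge0$ and $1/(1+\theta)<u_0\le1$. Put*
$$\beta_1=\kappa\vee\Big(u_0-\frac1{1+\theta}\Big)^{-2},\qquad \epsilon_1=\Phi(h^-_{\beta_1}).$$
*Then $I^*$ solves Problem 1 for every $0<\epsilon<\epsilon_1$. Moreover, $\epsilon_1>0$ if $\epsilon_0>0$ and $g$ has a positive derivative on $(0,1)$.*

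The concavity hypothesis holds, for any $u_0<1$ and a suitable $\kappa$, if $g$ is concave near zero and twice continuously differentiable on $(0,1)$. It therefore covers all inverse-S-shaped distortions with this smoothness, including those with infinite slope at $0$ and $1$.

## 5. Without the minimax equality

Let $M<\infty$ and $n\ge2$. For $1\le i\le n$ and $0\le j\le n$, put
$$A_i=\Big[\frac{(i-1)M}n,\frac{iM}n\Big),\qquad c_i=\int_{A_i}c\,dx,\qquad w_{ij}=\Big\lceil\frac{n^2}\epsilon\int_{A_i}f(x,j/n)\,dx\Big\rceil.$$
Consider the following linear program in $r_1,\dots,r_n\in[0,1]$ and real variables $U(i,j,l)$, where $l\in\{0,\dots,n^2\}$:
$$\begin{aligned}
\min\quad&U(1,n,n^2)+\sum_{i=1}^n(1-r_i)c_i\\
\text{s.t.}\quad&U(n+1,j,l)=0,\\
&U(i,j,l)\ge U(i,j-1,l)&&(j\ge1),\\
&U(i,j,l)\ge r_i\,jM/n^2+U(i+1,j,l-w_{ij})&&(l\ge w_{ij}).
\end{aligned} \tag{5.1}$$
It has $O(n^4)$ variables and constraints.

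**Theorem 5.1.** *Let $M<\infty$ and let $g$ be any distortion function. Given a solution of (5.1), let $r^{(n)}$ equal $r_i$ on $A_i$. Then*
$$W(r^{(n)})\le V+\frac{(4+\theta)M}{n}.$$

The error bound does not depend on the distortion, the benchmark, the divergence or the radius.

## 6. Concluding remarks and future research

The max–min insurance problem can be solved without any concavity of the distortion. Whether it always yields a saddle point depends, apart from VaR, on concavity relative to the ball. In the smooth setting of Corollary 4.1, uncertainty replaces the sharp deductible by a range of coinsurance.

When $V>v$, we obtain contracts of any prescribed accuracy for bounded losses, but no closed form. Finding one for particular distortions is left open. We also do not treat side constraints such as the VaR constraint of Jiang et al. (2026).

## Appendix A. Proofs

### Proof of Lemma 2.1

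Since $g^{-1}(g(s))\le s$, we have $\Phi(g(S))\le D(S)$.

Conversely, $q\vee g^{-1}(h)$ is decreasing, so it equals $S_h$ outside a countable set. Hence $D(S_h)=\Phi(h)$ and $g(S_h)\ge h$ a.e. If $M=\infty$, we must also check that $S_h$ vanishes at infinity. Otherwise $S_h\ge s$ for some $s>0$. The function $x\mapsto\int_0^sk_+(x,u)\,du$ is increasing and eventually positive, so $\Phi(h)=\infty$, a contradiction.

The two formulas follow because $J(r,h)$ and $\int h\wedge c\,dx$ increase with $h$. □

### Proof of Theorem 3.1

Case (i) follows from Lemma 2.1 and $h\wedge c\le\bar c$. Suppose that $\epsilon<\epsilon_0$.

**Step 1: monotonicity in $x$.** Let $x<x'$, $y\in Y_\lambda(x)$ and $y'\in Y_\lambda(x')$, and suppose that $y<y'$. Since $\bar c$ decreases, both levels are feasible at both points. Optimality and (2.3) give
$$y'-y\ge\lambda[f(x',y')-f(x',y)]\ge\lambda[f(x,y')-f(x,y)]\ge y'-y.$$
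Equality holds throughout, so $y'\in Y_\lambda(x)$ and $y\in Y_\lambda(x')$. It follows that $h_\lambda^+$ and $h_\lambda^-$ are decreasing.

**Step 2: dependence on $\lambda$.** Fix $x$. If $\lambda<\lambda'$, $y\in Y_\lambda(x)$ and $y'\in Y_{\lambda'}(x)$, then
$$\lambda[f(x,y)-f(x,y')]\le y-y'\le\lambda'[f(x,y)-f(x,y')].$$
The bracket is therefore nonnegative, and $y\ge y'$. Thus $h^+_{\lambda'}\le h^-_\lambda$.

The maximal value $\max_y\{y-\lambda f(x,y)\}$ is Lipschitz in $\lambda$. Let $\lambda_n\to\lambda>0$ and $y_n\to y$ with $y_n\in Y_{\lambda_n}(x)$. Upper semicontinuity gives $y\in Y_\lambda(x)$, and convergence of the maximal values then gives $f(x,y_n)\to f(x,y)$. Hence $h^-_{\lambda'}$ tends to $h^-_\lambda$ as $\lambda'\downarrow\lambda$ and to $h^+_\lambda$ as $\lambda'\uparrow\lambda$, and the values of $f$ converge as well.

Comparison with $y=0$ shows that $f(x,h_\lambda^\pm(x))\le c(x)/\lambda$. By dominated convergence,
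$$\lim_{\lambda'\downarrow\lambda}\Phi(h^-_{\lambda'})=\Phi(h^-_\lambda),\qquad
\lim_{\lambda'\uparrow\lambda}\Phi(h^-_{\lambda'})=\Phi(h^+_\lambda),\qquad
\lim_{\lambda\to\infty}\Phi(h^-_\lambda)=0.$$
Comparison with $y=\bar c(x)$ shows that $\bar c(x)-h_\lambda^-(x)\le\lambda f(x,1)$. Thus $h^-_\lambda\uparrow\bar c$ as $\lambda\downarrow0$. Left-continuity and monotone convergence give $\Phi(h_\lambda^-)\uparrow\epsilon_0$.

**Step 3: conclusion.** By Step 2, $0<\beta<\infty$ and $\Phi(h_\beta^-)\le\epsilon\le\Phi(h_\beta^+)<\infty$. For each $\tau$, the function $h^*$ is decreasing, by Step 1 and $h^+_\beta\ge h^-_\beta$. Its cost is continuous in $\tau\in[0,M]$, so some $\tau$ gives $\Phi(h^*)=\epsilon$.

For $h\in\mathcal H_\epsilon$, pointwise optimality of $h^*$ yields
$$\int h\wedge c\,dx\le\int h^*dx+\beta\big(\Phi(h\wedge c)-\epsilon\big)\le\int h^*dx.$$
Since $h^*\le c$, Lemma 2.1 completes the proof. □

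### Proof of Theorem 3.2

By left-continuity, the suprema defining $m$ and $\Delta$ can be taken over rational $y$, so they are measurable in $x$. We first show that, for every $x$,
$$h^*(x)\text{ maximizes }L_x\text{ on }[0,\bar c(x)],\qquad (1-r^*(x))(c(x)-h^*(x))=0. \tag{A.1}$$
If $r^*(x)=1$, this follows from the definition of $h^*$. If $r^*(x)<1$, then $c(x)<1$ and, for all $y<c(x)$,
$$\beta[f(x,c(x))-f(x,y)]\le r^*(x)(c(x)-y)<c(x)-y.$$
Hence $h^*(x)=c(x)$, and this point maximizes $L_x$ on $[0,c(x)]$. This proves (A.1). In particular, $J(r^*,h^*)=\int h^*dx=v$.

For $h\in\mathcal H_\epsilon$, the definition of $\Delta$ gives
$$J(r^*,h)\le J(r^*,h^*)+\beta\big(\Phi(h)-\Phi(h^*)\big)+\Delta\le v+\Delta, \tag{A.2}$$
because $\beta=0$ or $\Phi(h^*)=\epsilon$. This proves the bound.

The integrand of $\Delta$ vanishes where $c(x)\ge1$, by (A.1). Let $c(x)<1$. If $\beta=0$, then $L_x\equiv0$. Otherwise suppose that $f(x,\cdot)$ is convex, so that $L_x$ is concave. There are three cases.

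- If $h^*(x)<c(x)$, then $h^*(x)$ is a local maximizer of $L_x$ by (A.1), hence a global one.
- If $h^*(x)=c(x)>0$, then $r^*(x)\le\beta m(x)=\beta f'_-(x,c(x))$. So $L_x$ decreases on $[c(x),1]$.
- If $c(x)=0$, then $r^*(x)=0$, and $L_x$ is maximized at $0=h^*(x)$.

Thus $\Delta=0$ under either hypothesis. Finally, if $\Delta=0$, then
$$v=\inf_rJ(r,g(S^*))\le J(r^*,g(S^*))\le W(r^*)=v,$$
which is the saddle-point property. □

### Proof of Theorem 3.3

Suppose that $r$ satisfies the stated conditions. Then $(1-r)(c-h^*)=0$ a.e. Also, $h^*(x)$ maximizes $r(x)y-\lambda f(x,y)$ over $[0,1]$ for a.e. $x$. On $T$ this follows from (3.2). Outside $T$ it follows from $\lambda\in\Lambda$ and concavity, since there $c\ge1$ or $h^*<c$. The computation (A.2), with $(r,\lambda)$ in place of $(r^*,\beta)$, gives $W(r)\le v$.

Conversely, let $r$ be optimal. By Theorem 3.2, $W(r)=v$.

**Step 1: the retention outside $T$.** We have
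$$v\ge J(r,h^*)=v+\int(1-r)(c-h^*)\,dx.$$
Hence $r=1$ a.e. on $\{h^*<c\}$. This set is the complement of $T$, up to at most one point where $c=1$. It also follows that $h^*$ maximizes $\int rh\,dx$ over $\mathcal H_\epsilon$.

**Step 2: a multiplier.** By Assumption 1, $\Phi$ is convex. Hence $e\mapsto\sup_{h\in\mathcal H_e}\int rh\,dx$ is nonnegative, increasing and concave on $[0,\infty)$. It is finite at $\epsilon>0$, and therefore finite everywhere. Let $\lambda\ge0$ be a supergradient at $\epsilon$. Then
$$J(r,h)-\lambda\Phi(h)\le J(r,h^*)-\lambda\Phi(h^*)\quad\text{for all }h\in\mathcal H\text{ with }\Phi(h)<\infty. \tag{A.3}$$
If $h\le\bar c$, then $J(r,h)\ge\int h\,dx$, and equality holds for $h=h^*$.

Suppose that $\lambda=0$. Taking $h=h^-_{\lambda'}$ in (A.3) and letting $\lambda'\downarrow0$ gives $h^*=\bar c$ a.e. This contradicts $\epsilon<\epsilon_0$. So $\lambda>0$, and taking $h=h_\lambda^-$ in (A.3) shows that $h^*(x)\in Y_\lambda(x)$ a.e. Thus $\lambda\in\Lambda$.

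**Step 3: the retention on $T$.** Let $\psi\ge0$ be Lipschitz with compact support in $(0,1)$. For small $|\alpha|$, the function $h^*+\alpha\psi(h^*)$ belongs to $\mathcal H$. Since $h^*$ is decreasing and integrable, $\psi(h^*)$ vanishes outside a bounded set. On that set $f$ is bounded and, for a.e. $x$, convex in $y$. Its difference quotients are therefore uniformly bounded for $y$ in a compact subset of $(0,1)$.

Inserting the perturbation in (A.3) and differentiating at $\alpha=0$ from each side gives
$$\int\big(r-\lambda f'_+(x,h^*)\big)\psi(h^*)\,dx\le0\le\int\big(r-\lambda f'_-(x,h^*)\big)\psi(h^*)\,dx. \tag{A.4}$$
These inequalities determine the signs of two image measures under $h^*$. Hence they also hold when $\psi$ is the indicator of a Borel set contained in a compact subinterval of $(0,1)$.

The monotone function $h^*$ takes only countably many values more than once. Remove from $T$ the points at which it takes such a value. Since $h^*=c$ on $T$ and $c$ is injective, only countably many points are removed. Let $K$ be a compact subset of the remainder. Then $c(K)$ is a Borel subset of $[c(\max K),c(\min K)]\subset(0,1)$, and $(h^*)^{-1}(c(K))=K$. With $\psi=\mathbb 1_{c(K)}$, the integrals in (A.4) become integrals over $K$. As $K$ is arbitrary, (3.2) follows.

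**Step 4: uniqueness.** The set $\{h^*<\bar c\}$ has positive measure, because $\epsilon<\epsilon_0$. For $\lambda\in\Lambda$, we have $\lambda f'_+(x,h^*(x))\ge1$ a.e. on this set. Under the additional hypothesis, this forces $h^*(x)>0$, and then $\lambda f'_+(x,h^*(x))=1$. Hence $\Lambda=\{\beta\}$, and (3.2) determines $r$ a.e. Since $r^*$ is optimal, $r=r^*$ a.e. □

### Proof of Theorem 3.4

The necessity of Assumption 1 rests on the following lemma.

**Lemma A.1.** *Let $\zeta:[0,1]\to[0,\infty)$ be increasing and left-continuous, with $\zeta(0)=0$. Suppose that $\zeta$ is not convex and takes at least three values. Then there are $\ell\in(0,1)$ and $\mathbf a,\mathbf a'\in[0,1]^2$ with $a_1\ge a_2$ and $a_1'\ge a_2'$ such that*
$$\Psi(\mathbf a)=\Psi(\mathbf a')<\Psi\Big(\frac{\mathbf a+\mathbf a'}2\Big),\qquad \Psi(\mathbf y):=\ell\zeta(y_1)+(1-\ell)\zeta(y_2).$$

*Proof.* For $y<y'$, put $E(y,y')=\zeta(\frac{y+y'}2)-\frac12(\zeta(y)+\zeta(y'))$.

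We first claim that some pair $y<y'$ has $E(y,y')>0$ and satisfies $\zeta(y)>0$ or $\zeta(y')<\zeta(1)$. Otherwise $\zeta$ is midpoint convex on each of the intervals $\{\zeta>0\}$ and $\{\zeta<\zeta(1)\}$. By left-continuity, it is convex on each. These intervals cover $[0,1]$. They intersect because $\zeta$ takes three values, and by left-continuity their intersection has interior points. So $\zeta$ is convex, a contradiction.

Fix such a pair, and let $\eta=E(y,y')/(\zeta(y')-\zeta(y))\in(0,\frac12]$. Let $N$ be one of the intervals $[0,y]$ and $[y',1]$ on which $\zeta$ is not constant. We next claim that some $z<z'$ in $N$ satisfy
$$E(z,z')>-\eta\,(\zeta(z')-\zeta(z)). \tag{A.5}$$
Suppose not. Divide $N$ into $n$ equal parts, and let $d_1,\dots,d_n$ be the increments of $\zeta$ over them. The failure of (A.5) gives $d_i\le\gamma d_{i+1}$, where $\gamma=(1-2\eta)/(1+2\eta)<1$. Hence $d_i\le\gamma^{n-i}\zeta(1)$. Letting $n\to\infty$ shows that $\zeta$ is constant on $N$ without its right endpoint. By left-continuity, it is constant on $N$, a contradiction.

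Note that (A.5) implies $\zeta(z)<\zeta(z')$. Consider the pairs $(y,z')$ and $(y',z)$. Give their two coordinates weights proportional to $1/(\zeta(y')-\zeta(y))$ and $1/(\zeta(z')-\zeta(z))$. The two weighted sums of $\zeta$ are then equal. The weighted sum at the midpoint exceeds them by a positive multiple of
$$\eta+\frac{E(z,z')}{\zeta(z')-\zeta(z)}>0.$$
If $N=[0,y]$, both pairs are decreasing. Otherwise, exchange the two coordinates and their weights. □

**A criterion for a gap.** Suppose that $h_1,h_2\in\mathcal H$ and
$$c=\tfrac12(h_1+h_2),\qquad \Phi(h_1)\vee\Phi(h_2)<\epsilon<\Phi(c). \tag{A.6}$$
Then every $r$ satisfies
$$W(r)\ge\tfrac12J(r,h_1)+\tfrac12J(r,h_2)=\int c\,dx.$$
On the other hand, $h^*\le c$ and $\Phi(h^*)<\Phi(c)$, so $v=\int h^*dx<\int c\,dx$. Thus (A.6) implies $v<V$.

**Sufficiency in (i) and (ii).** Under Assumption 1, apply Theorem 3.2. The concavity conditions in (ii) imply Assumption 1, as shown in Section 3.2.

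For a VaR distortion, $f(x,y)=f(x,1)\mathbb 1_{\{y>0\}}$. Let $\xi=\sup\{x<M:\int_0^xf(t,1)\,dt\le\epsilon\}$. Then $\mathbb 1_{[0,\xi)}$ belongs to $\mathcal H_\epsilon$ and dominates every element of $\mathcal H_\epsilon$ a.e. Hence $V=\inf_rJ(r,\mathbb 1_{[0,\xi)})\le v$.

**Necessity in (i).** Call $x$ *regular* if $f(\cdot,1)$ is continuous at $x$ and $k(x,u)>0$ for all $u>q(x)$. Almost every point is regular. By (2.3), each function $f(\cdot,y)$ is continuous at every regular point.

Suppose that $\zeta=f(x_0,\cdot)$ satisfies the hypotheses of Lemma A.1 at a regular point $x_0$. For small $\sigma>0$, define
$$h_1=\mathbb 1_{[0,x_0)}+a_1\mathbb 1_{[x_0,x_0+\ell\sigma)}+a_2\mathbb 1_{[x_0+\ell\sigma,x_0+\sigma)}.$$
Define $h_2$ in the same way from $\mathbf a'$, and put $c=(h_1+h_2)/2$. Then $c/(1+\theta)$ is the survival function of a bounded loss, which we take as $S^{\mathbb Q}$. With $C=\int_0^{x_0}f(x,1)\,dx$, we have
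$$\Phi(h_i)=C+\sigma\Psi(\mathbf a)+o(\sigma),\qquad \Phi(c)=C+\sigma\Psi\Big(\frac{\mathbf a+\mathbf a'}2\Big)+o(\sigma).$$
So (A.6) holds for small $\sigma$ and a suitable $\epsilon>0$.

Therefore, if $V=v$ always holds, then at each regular point $f(x,\cdot)$ is convex or takes exactly two values. Suppose that Assumption 1 fails, and choose a regular $x_0$ at which $f(x_0,\cdot)$ is not convex. Put $y_0=g(q(x_0))$. Then $y_0<1$, and $f(x_0,\cdot)$ is a positive constant on $(y_0,1]$. By regularity, $g^{-1}$ equals a constant $a>q(x_0)$ on $(y_0,1]$.

For every regular $x>x_0$, the function $f(x,\cdot)$ is then also a positive constant on $(y_0,1]$. Since $f(x,0)=0$, it is not convex, so it takes two values. It follows that $g^{-1}=a$ on $(g(q(x)),1]$. As $x\uparrow M$, we have $g(q(x))\to0$. Thus $g^{-1}=a$ on $(0,1]$, that is, $g=\mathbb 1_{[a,1]}$.

**Necessity in (ii).** First take the benchmark $q\equiv0$, and write $k^0$ and $\Phi^0$ for its kernel and cost. For $x>0$, the three kernels are $pu^{p-1}$, $px^{p-1}$ and $\varphi'(x)-\varphi'(0)$. Assumption 1 then says that $(g^{-1})^p$ is convex in the first case and that $g^{-1}$ is convex in the other two. These are the conditions in (ii).

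Suppose that the relevant condition fails and that $g$ is not a VaR distortion. The proof of (i) gives step functions $h_1,h_2,c$ with bounded support, and a radius $\epsilon$, that satisfy (A.6) for $\Phi^0$.

Now let $\mathbb B=\mathbb Q$ have survival function $c/(1+\theta)$. The price is $c$ for every $\theta$. Moreover, $k_+\le k^0$, and $k_+\to k^0$ pointwise as $\theta\to\infty$. By dominated convergence, $\Phi\to\Phi^0$ at $h_1$, $h_2$ and $c$. Hence (A.6) holds for large $\theta$, and $v<V$. □

### Proof of Corollary 4.1

Since $q$ is strictly decreasing, $b$ is continuous and $q>0$ on $[0,M)$. Hence $k(x,\cdot)$ is continuous and $f(x,\cdot)$ vanishes near zero. On $(0,1)$, its derivative is $k_+(x,g^{-1}(y))/g'(g^{-1}(y))$. Theorem 3.3 and (3.1) give uniqueness and (4.1).

Under the additional hypotheses, the equation $g(u)=(1+\theta)u$ has a largest root $u_1\in(0,1)$. Let $q(x_1)=u_1$. For $x$ slightly below $x_1$, we have $g(q(x))<c(x)<1$. Hence $t(x)>q(x)$ and $k(x,t(x))>0$. As $x\uparrow x_1$,
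$$k(x,t(x))\to k(x_1,u_1)=0,\qquad g'(t(x))\to g'(u_1)>0.$$
Since $\beta>0$, the right side of (4.1) lies in $(0,1)$ on a left neighborhood of $x_1$. □

### Proof of Proposition 4.1

If $\epsilon<\epsilon_1$, then $\epsilon<\epsilon_0$ and $\beta\ge\beta_1$. We show that $\Delta=0$. Fix $x$ with $c(x)<1$, and write $q,c,r^*,h^*$ for the values at $x$. Then $q<1/(1+\theta)$.

If $c\le g(q)$, then $r^*=0$ and $L_x(h^*)=0=\max L_x$. So let $c>g(q)$, and put $t=g^{-1}(c)>q$. By (A.1), it suffices to show that $L_x(y)\le L_x(0)\vee L_x(c)$ for every $y>c$. Put $s=g^{-1}(y)\ge t$.

**Case 1: $s\ge u_0$.** Then $\beta(s-q)^2\ge1$, so $L_x(y)\le0=L_x(0)$.

**Case 2: $s<u_0$.** Then $g$ is continuous at $t$, so $g(t)=c$. For $\alpha\in[0,1]$, the function
$$K_\alpha(u)=\alpha g(u)-\beta(u-q)^2$$
is concave on $[0,u_0]$, because $\beta\ge\kappa$. Suppose that the right derivative of $K_{r^*}$ at $t$ is positive. Then $r^*>0$, and the same holds for $K_\alpha$ with some $\alpha\in(0,r^*)$. So $K_\alpha$ increases on $[q,t]$. For every $y'<c$, this gives
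$$\alpha y'-\beta f(x,y')\le K_\alpha(q\vee g^{-1}(y'))\le K_\alpha(t)=\alpha c-\beta f(x,c).$$
Hence $\beta m(x)\le\alpha<r^*$, which contradicts (3.1). Therefore $K_{r^*}$ decreases on $[t,u_0]$, and
$$L_x(y)\le K_{r^*}(s)\le K_{r^*}(t)=L_x(c).$$

Thus $\Delta=0$, and Theorem 3.2 applies.

Finally, if $\epsilon_0>0$, then $\{g(q)<\bar c\}$ has positive measure, and $0<q<1$ on this set. If $g'(q)>0$, then $g(q+\eta)\le\bar c$ and $g(q+\eta)-\beta_1\eta^2>g(q)$ for small $\eta>0$. Hence $h^-_{\beta_1}>g(q)$ on this set, and $\epsilon_1>0$. □

### Proof of Theorem 5.1

Let $\mathcal H^n$ consist of the functions equal to $j_i/n$ on $A_i$, for integers $n\ge j_1\ge\dots\ge j_n\ge0$ with $\sum_iw_{ij_i}\le n^2$. Then $\mathcal H^n\subset\mathcal H_\epsilon$.

Fix $r_1,\dots,r_n$, and note that $w_{i0}=0$. By backward induction on $i$, the least feasible $U(i,j,l)$ is the maximum of $\sum_{i'\ge i}r_{i'}j_{i'}M/n^2$ over $j\ge j_i\ge\dots\ge j_n\ge0$ with $\sum_{i'\ge i}w_{i'j_{i'}}\le l$. The value of (5.1) is therefore
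$$V_n=\min_r\max_{h\in\mathcal H^n}J(r,h),$$
where $r$ is constant on each $A_i$.

**Step 1: $V_n\le V+(1+\theta)M/n$.** Replace an arbitrary $r$ by its average on each $A_i$. This leaves $\int rh\,dx$ unchanged for $h\in\mathcal H^n$. It changes $\int rc\,dx$ by at most $M/n$ times the total variation of $c$, which is at most $1+\theta$. Hence $V_n\le W(r)+(1+\theta)M/n$.

**Step 2: $W(r^{(n)})\le V_n+3M/n$.** Let $h\in\mathcal H_\epsilon$, extended by zero on $[M,\infty)$, and put $\tilde h(x)=h(x+M/n)$. Let $\xi(u)\le M$ be the length of the interval $\{x:g^{-1}(h(x))>u\}$. By Tonelli's theorem,
$$\Phi(h)=\int_0^1\int_0^{\xi(u)}k_+(x,u)\,dx\,du.$$
Passing to $\tilde h$ replaces $\xi$ by $(\xi-M/n)_+\le(1-1/n)\xi$. The inner integral is an increasing convex function of $\xi$ that vanishes at zero. Hence $\Phi(\tilde h)\le(1-1/n)\epsilon$.

Put $j_i=\lfloor nh((i+1)M/n)\rfloor$, and let $\hat h=j_i/n$ on $A_i$. Then $\hat h\le\tilde h\le h$, and
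$$\sum_iw_{ij_i}\le\frac{n^2}{\epsilon}\Phi(\tilde h)+n\le n^2.$$
So $\hat h\in\mathcal H^n$. Moreover,
$$\int(h-\hat h)\,dx\le\frac Mn\sum_{i=1}^n\Big[h\Big(\frac{(i-1)M}n\Big)-h\Big(\frac{(i+1)M}n\Big)+\frac1n\Big]\le\frac{3M}n.$$
Thus $J(r^{(n)},h)\le J(r^{(n)},\hat h)+3M/n\le V_n+3M/n$.

The two steps together prove the theorem. □
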